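# The Price of Invariant Parallelotopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval methods certify a neural network controlled system by finding an invariant box in transformed coordinates. We ask how tight such a certificate can be when the coordinates are chosen optimally. We answer this for continuous-time linear closed loops with $n$ real stable eigenvalues, box-bounded disturbances, and one scalar output. In the worst case, the best invariant parallelotope overestimates the peak output by a factor between $(5/3)^n/(9\sqrt n)$ and $2n3^n$. For intersections of $m$ slabs, the worst-case factor is $\exp(\Theta(n^2/m))$ for all $m\ge n\ge2$, with absolute constants. The main tool is a sharp Bode-type integral constraint on invariant polytopes. It also shows that parallelotopes are exponentially conservative for a linearized leader-follower platoon.

## I. Introduction

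Harapanahalli, Jafarpour and Coogan [1] certify a neural network controlled system by integrating an embedding system in coordinates $y=Tx$. One trajectory gives nested invariant parallelotopes that shrink to an attracting one. They take $T$ from the Jordan form of the linearization, and the eigenvalues in their experiment are real. For a stable linear loop with real eigenvalues, an invariant parallelotope always exists. Its existence says nothing about its size, however. How close can it come to the true reachable set, if $T$ is chosen as well as possible? If it cannot come close, how many extra coordinates are needed?

*Literature review.* State transformations are used to reduce the conservatism of embedding systems in [3], and redundant coordinates are added in [2]. Invariant polytopes are characterized by linear programming duality [4]. Kousoulidis and Forni [5] optimize peak gain bounds locally over polytopes of fixed complexity and explore the trade-off with accuracy numerically. Constant-step Euler approximations give convergent bounds [6], at a cost that depends on the spectrum.

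The closest lower bounds concern oscillatory eigenvalues. They start with Dmitriev and Dynkin [7], and Baumann and Linnhoff-Popien [8] recently bounded the number of lightly damped eigenvalues of a Markov generator. Applied to a system with real eigenvalues, these bounds impose no restriction.

Cascade representations for real poles appear in the theory of phase-type distributions [9], and the related dimension elevation in Müntz spaces is studied in [10]. The exponent $n^2/m$ also occurs in a different problem, on polynomials bounded at equally spaced points [11]. We know of no earlier determination of the worst-case loss of invariant parallelotopes, or of its dependence on the number of facets.

*Contributions.* Theorem 1 is an integral constraint relating the transfer function of a stable single-input linear system to the output bound of any invariant polytope. It holds in all coordinates and is attained by cascades. Its proof applies a signed version of the inequality in [8] to a ring of copies of the certificate.

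Theorem 2, our main result, shows that for linear loops with real spectrum and one output, the worst-case loss with $m$ slabs is $\exp(\Theta(n^2/m))$. Thus accuracy $1+\varepsilon$, for $0<\varepsilon\le1$, takes $\Theta(n^2/\varepsilon)$ slabs in the worst case. The upper bound is constructive and holds however widely the eigenvalues are spread. Section VI treats a platoon built from the follower law of [1].

*Notation.* We write $|\cdot|_1$ for the $\ell_1$ norm of a vector, $\|h\|_1=\int_0^\infty|h(t)|_1dt$, $y_+=\max(y,0)$, and $\log^+y=(\log y)_+$. The symbols $\lesssim$, $\gtrsim$ and $C$ involve only absolute constants. Eigenvalues and poles are counted with multiplicity.

## II. Problem Statement

Consider the closed loop
$$\dot x=Ax+Bw,\qquad x\in\mathbb R^n,\quad w(t)\in[-1,1]^q,\tag{1}$$
with $A$ Hurwitz and scalar output $cx$. A ReLU network can implement any linear feedback, so (1) belongs to the class treated in [1]. Put
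$$h(t)=ce^{tA}B,\qquad F(s)=c(sI-A)^{-1}B.$$
The supremum of $|cx|$ over the reachable set from the origin is $\gamma_*=\|h\|_1$, which we assume is positive. Note that $|F(s)|_1\le\gamma_*$ for $\operatorname{Re}s\ge0$.

An *$m$-slab polytope* is a nonempty set $\{x:\underline y\le Hx\le\overline y\}$, where $H\in\mathbb R^{m\times n}$ has rank $n$. Parallelotopes are the case $m=n$. Every polytope with $m$ facets is an $m$-slab polytope. Define
$$\gamma_m=\inf\Big\{\max_{x\in P}|cx|:\ P\text{ is a robustly forward invariant $m$-slab polytope}\Big\}.$$
A closed nonempty invariant set contains the origin and its reachable set, so $\gamma_m\ge\gamma_*$. Also, $\gamma_m$ is nonincreasing in $m$. Our goal is to determine
$$\kappa(n,m)=\sup\gamma_m/\gamma_*,$$
where the supremum is over all $q$ and all systems (1) with $n$ real negative eigenvalues.

Since $\gamma_m$ is defined through invariance itself, a lower bound on it applies to every transformation, inclusion function and neural network verifier. In particular, it applies to the attracting sets of [1] and the lifted polytopes of [2].

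## III. An Integral Constraint on Invariant Polytopes

In this section $q=1$, and the eigenvalues of $A$ may be complex.

### A. Diagonally Dominant Realizations

The first lemma is a form of the standard duality characterization of invariance [4], [5].

**Lemma 1** (Certificates). *Let $\gamma>\gamma_m$. For some $m'\le m$ there are $M\in\mathbb R^{m'\times m'}$, a column $\beta$ and a row $\alpha$ such that*
$$M_{jj}+\sum_{k\ne j}|M_{jk}|+|\beta_j|\le0,\qquad|\alpha|_1\le1,\qquad h(t)=\gamma\,\alpha e^{tM}\beta.$$
*Each function $h_j(t)=(e^{tM}\beta)_j$ has the form $H_je^{tA}B$ for a row $H_j$, and $\|h_j\|_1\le1$.*

*Proof.* Take an invariant $m$-slab polytope $P$ on which $|cx|\le\gamma$, and let $V$ be the reachable subspace. The set $P\cap(-P)\cap V$ is invariant and contains the reachable set, so it has interior in $V$. Write it irredundantly as $\{x\in V:|H_jx|\le1,\ j\le m'\}$.

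On the facet $H_jx=1$, invariance gives $H_jAx+|H_jB|\le0$. Linear programming duality gives $HA=MH$ on $V$, with the stated row inequalities for $\beta=HB$. It also gives $c=\gamma\alpha H$ on $V$ with $|\alpha|_1\le1$. Finally, $\|h_j\|_1\le1$ because $|H_jx|\le1$ on the reachable set. ∎

For a Hurwitz matrix $X$, possibly complex, put $\varphi_\lambda=\arg(-\lambda)\in(-\frac\pi2,\frac\pi2)$ for each eigenvalue $\lambda$, and define
$$\mathcal N_X(\theta)=\sum_\lambda\big(\theta+\varphi_\lambda-\tfrac\pi2\big)_+.$$
For $|\varphi|<\pi$ and $0\le\psi\le\pi$, we use the identity
$$\int_0^\infty\log\frac{|1+re^{i(\varphi+\psi)}|}{|1+re^{i\varphi}|}\,\frac{dr}r=-\frac{\psi^2}2-\varphi\psi+2\pi(\varphi+\psi-\pi)_+.\tag{2}$$
It follows by integrating $\int_0^\infty\sin u\,(1+2r\cos u+r^2)^{-1}dr=u$, valid for $|u|<\pi$, over the angle and using periodicity.

The next lemma is the signed counterpart of [8, Theorem S1]. We follow that proof, which draws on [12] and [13], and replace its matrix-tree step by multilinearity.

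**Lemma 2** (Eigenvalue angles). *If $X\in\mathbb R^{N\times N}$ satisfies $X_{jj}+\sum_{k\ne j}|X_{jk}|<0$ for all $j$, then $2\pi\mathcal N_X(\theta)\le N\theta^2$ for $0\le\theta\le\pi/2$.*

*Proof.* The matrix with diagonal entries $-X_{jj}$ and off-diagonal entries $-|X_{jk}|$ has a nonnegative inverse. Let $\Pi$ be the diagonal matrix of the column sums of this inverse. Then $Z=-\Pi X$ has positive diagonal and is strictly diagonally dominant by both rows and columns.

Write $Z=S+iK$, with $S=(Z+Z^\top)/2\succ0$ and $K$ Hermitian. Denote the eigenvalues of $S^{-1}K$ by $\tan\psi_1\ge\dots\ge\tan\psi_N$, with $|\psi_j|<\pi/2$. They are symmetric about zero.

Choose any $k$ eigenvalues of $X$. Let the columns of $W$ span a corresponding invariant subspace, with $W^*\Pi W=I$. The negatives of the chosen eigenvalues form the spectrum of $W^*ZW$. Follow the argument of $\det W^*(S+itK)W$ from $t=0$ to $t=1$, during which all eigenvalues stay in the right half-plane. This shows that the chosen $\varphi_\lambda$ sum to the sum of the arctangents of the eigenvalues of $(W^*SW)^{-1}W^*KW$. By the min-max principle, this sum is at most $\psi_1+\dots+\psi_k$. Hence
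$$\mathcal N_X(\theta)\le\sum_j\big(\theta+\psi_j-\tfrac\pi2\big)_+.$$

Now consider
$$p(z)=\det(Z^\top+zZ)=\det Z\,\prod_j(1+ze^{2i\psi_j}).$$
A matrix whose $j$th row is the $j$th row of either $Z$ or $Z^\top$ is strictly row dominant with positive diagonal, so its determinant is positive. By multilinearity, $p$ has positive coefficients. Therefore $|p(re^{2i\theta})|\le p(r)$. Taking logarithms and applying (2) gives
$$-2N\theta^2+4\pi\sum_j\big(\theta+\psi_j-\tfrac\pi2\big)_+\le0.\qquad∎$$

### B. The Constraint

**Theorem 1** (Integral constraint). *Let $A$ be Hurwitz, $q=1$, and $\gamma_m<\infty$. For every $\theta\in[0,\pi/2]$,*
$$\int_0^\infty\log^+\frac{|F(ire^{i\theta})|}{\gamma_m}\,\frac{dr}r+2\pi\sum_p\big(\theta+\tfrac\pi2-\arg p\big)_+\le m\theta^2,\tag{3}$$
*where $p$ ranges over the poles of $F$ with positive imaginary part.*

*Proof.* Take $\gamma>\gamma_m$, the data of Lemma 1, and $\varepsilon>0$. Put $f(s)=F(s+\varepsilon)/\gamma$ and
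$$M_\zeta=M-\varepsilon I+\zeta\beta\alpha,\qquad|\zeta|\le1.$$
Each $M_\zeta$ is Hurwitz by Gershgorin's theorem, and
$$\det(sI-M_\zeta)=\det(sI-M_0)\,(1-\zeta f(s)).$$
In particular, $|f(r)|<1$ for $r\ge0$. With $\psi=\pi/2+\theta$, apply (2) to the factors of both determinants:
$$\int_0^\infty\log\Big|\frac{1-\zeta f(re^{-i\psi})}{1-\zeta f(r)}\Big|\frac{dr}r=2\pi\big(\mathcal N_{M_\zeta}(\theta)-\mathcal N_{M_0}(\theta)\big)-\psi\sum_{\lambda\in\operatorname{spec}M_\zeta}\varphi_\lambda.$$
Here we used that the angles of the real matrix $M_0$ sum to zero.

Average over $|\zeta|=1$. The last sum is odd under $\zeta\mapsto\bar\zeta$, so it averages to zero. Fubini's theorem applies because the logarithm is uniformly $O(r)$ near zero and $O(1/r)$ near infinity, with only logarithmic singularities in between. Jensen's formula and conjugate symmetry give
$$\int_0^\infty\log^+|f(ire^{i\theta})|\frac{dr}r+2\pi\mathcal N_{M_0}(\theta)=2\pi\operatorname*{avg}_{|\zeta|=1}\mathcal N_{M_\zeta}(\theta).$$

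To bound the average, connect $L$ copies of the certificate in a ring:
$$X=I_L\otimes M_0+J_L\otimes\beta\alpha,$$
where $J_L$ is the cyclic shift. This real matrix satisfies the hypothesis of Lemma 2, and its spectrum is the union of the spectra of the $M_\zeta$ with $\zeta^L=1$. Therefore
$$\frac{2\pi}L\sum_{\zeta^L=1}\mathcal N_{M_\zeta}(\theta)\le m\theta^2.$$
Let $L\to\infty$, using continuity of eigenvalues. The poles of $f$ are eigenvalues of $M_0$, so (3) follows from Fatou's lemma as $\varepsilon\downarrow0$ and $\gamma\downarrow\gamma_m$. ∎

**Remark 1** (Sharpness). For a cascade of $m$ unit lags, $F(s)=(1+s)^{-m}$. The unit cube is invariant, so $\gamma_m=1$. The left side of (3) equals
$$-\frac m2\int_0^{2\sin\theta}\log(1-2r\sin\theta+r^2)\,\frac{dr}r.$$
This vanishes at $\theta=0$ and has derivative $2m\theta$. Thus (3) is an equality for every $\theta$.

## IV. Lower Bounds on Conservatism

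All examples in this section have $q=1$. An example with fewer than $n$ states can be padded with decoupled stable states.

**Proposition 1** (Parallelotopes). *For every $n\ge1$, $\kappa(n,n)\ge(5/3)^n/(9\sqrt n)$.*

*Proof.* Take $F(s)=(1-s)^{n-1}/(1+s)^n$. Then $\|h\|_2^2=1/2$, and $|F'|\le(2n-1)|F|$ on the imaginary axis. Carlson's inequality
$$\|h\|_1^2\le\pi\|h\|_2\|th\|_2\tag{4}$$
and Plancherel's theorem give $\gamma_*\le\sqrt{\pi n}$.

Suppose that $\gamma_n\le(5/3)^n/5$. For $r\in[1/4,4]$ we then have $|F(-r)|/\gamma_n\ge\big(\frac35\frac{1+r}{|1-r|}\big)^n$. The set where $(1+r)/|1-r|>e^y$ has $dr/r$ measure $4\sum_{k\text{ odd}}e^{-ky}/k$. Hence, at $\theta=\pi/2$, the integral in (3) is at least
$$4n\sum_{k\text{ odd}}\frac{(3/5)^k}{k^2}>2.49\,n>\frac{\pi^2n}4.$$
This contradicts Theorem 1. Since $5\sqrt\pi<9$, the claim follows. ∎

For larger $m$ we use narrow pulses. For odd $k$, the Jackson-type kernel $U_k(y)=(\sin(k\arcsin y)/y)^4$ is a polynomial of degree $4k-4$. On $[-1,1]$ it satisfies
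$$0\le U_k\le\min(k^4,y^{-4}),\qquad U_k(0)=k^4,\qquad\int U_k\gtrsim k^3,\qquad\int|y|U_k\le2k^2.\tag{5}$$
The third bound holds because $U_k\ge(2k/\pi)^4$ for $|y|\le1/k$.

**Proposition 2** (Subquadratic size). *There is an absolute $\varepsilon_1>0$ such that $\log\kappa(n,m)\gtrsim n^2/m$ whenever $n\le m\le\varepsilon_1n^2$.*

*Proof.* Let $X\in(0,1)$ be random, with density proportional to $U_k(2x-1)$, and put $\Phi(s)=\mathbb EX^s$. This is the Laplace transform of a probability density. It is rational, with simple poles among $-1,\dots,-(4k-3)$. For $-1/2\le\operatorname{Re}s\le0$, (5) gives
$$|2^s\Phi(s)-1|\le|s|\,\mathbb E\big[|\log2X|\max(1,(2X)^{-1/2})\big]\le C|s|/k.$$
Set $r_0=k/(40C)$ and $\sin\theta=1/(4r_0)$, with $k$ large enough that $r_0\ge1$. Then $\theta\lesssim1/k$, and for $r\in[r_0,2r_0]$,
$$|\Phi(ire^{i\theta})|\ge0.95\cdot2^{1/4}>e^{1/10}.$$

Let $k$ be the least odd integer at least $C_1m/n$, where $C_1$ is a large absolute constant. For $\varepsilon_1=1/(12C_1)$ we have $4k\le n$, so $N=\lfloor n/(4k)\rfloor\ge n/(8k)$. The system $F=\Phi^N$ has order at most $n$ and $\gamma_*=1$. Theorem 1 gives
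$$(\log2)\big(N/10-\log\gamma_m\big)\le m\theta^2\lesssim\frac{n}{C_1k}.$$
For $C_1$ large enough, $\log\gamma_m\ge n/(160k)\gtrsim n^2/m$. ∎

To treat losses close to one, we view the certificate as a Markov chain that must time a sign change of $h$. The idea of bounding timing accuracy through quadratic variation is due to Aldous and Shepp [14].

**Proposition 3** (High accuracy). *For $m\ge n\ge2$, $\log\kappa(n,m)\gtrsim\min(1,n^2/m)$.*

*Proof.* (The system.) Let $A$ be diagonal with eigenvalues $-j/(20n)$, $j=1,\dots,n$, and let $B$ be the vector of ones. The possible impulse responses are $f(t)=xp(x)$, where $x=e^{-t/(20n)}$ and $\deg p<n$. Put $t_*=20n\log2$. There is an absolute $L$ such that
$$|f|,\ |f'|,\ |f''|\le L\|f\|_1\quad\text{on }[t_*/4,\,2t_*].\tag{6}$$
Indeed, $p(\frac{1+\cos\vartheta}2)\sin\vartheta$ is a trigonometric polynomial of degree at most $n$, with coefficients $O(\|f\|_1/n)$. On the stated interval, $x$ stays away from $0$ and $1$, and each $t$ derivative contributes a factor $O(1/n)$.

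Let $k$ be the largest odd integer with $4k-2\le n$, so that $k\ge n/10$. Choose $h$ with $p$ a positive multiple of $(1-2x)U_k(2x-1)$ and $\|h\|_1=1$. Then $h(t)\operatorname{sgn}(t-t_*)\ge0$. By (5), $h'(t_*)\ge8b$ for an absolute $b>0$.

Fix $\gamma>\gamma_m$ and put $\varepsilon=1-1/\gamma$. It suffices to prove $\varepsilon\gtrsim t_*^2/m$ when $\varepsilon$ is below a small absolute constant. Set $\delta=(L\varepsilon/b)^{1/2}$. We may assume $\delta\le1$, $L\delta\le b$, and $\gamma\le7/4$.

(The chain.) Use Lemma 1, and set $h_{-j}=-h_j$ and $h_0=0$. Define a Markov chain $I_t$ on $\{0,\pm1,\dots,\pm m'\}$ with generator $Q$ as follows.

- From $\pm j$, it jumps to $\pm\operatorname{sgn}(M_{jk})k$ at rate $|M_{jk}|$, for $k\neq j$.
- From $\pm j$, it jumps to the absorbing state $0$ at rate $-M_{jj}-\sum_{k\ne j}|M_{jk}|\ge|h_j(0)|$.
- It starts at $\operatorname{sgn}(\alpha_j)j$ with probability $|\alpha_j|$, and otherwise at $0$.

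Then $h_j'=\sum_kQ_{jk}h_k$. Consequently $h_{I_t}(v-t)$ is a martingale for $0\le t\le v$, and
$$\mathbb Eh_{I_t}(u)=\frac{h(t+u)}\gamma,\qquad\mathbb P(I_t=0)\ge\frac1\gamma\int_0^t|h|.$$
Define
$$D_j(u)=\|h_j\|_1-\int_0^\infty h_j(v)\operatorname{sgn}(v-u)\,dv,$$
which is twice the mass of $h_j$ whose sign disagrees with $\operatorname{sgn}(v-u)$. Since $\|h_j\|_1\le1$, the preceding display gives
$$\mathbb ED_{I_t}(t_*-t)\le\varepsilon\qquad(0\le t\le t_*).\tag{7}$$

(Upper bound on the variation.) By (6), $h_j(u)^2\le LD_j(u)$ for $u\in[t_*/2,t_*]$. Put
$$\Gamma(t,u)=\mathbb E\sum_kQ_{I_tk}\big(h_k(u)-h_{I_t}(u)\big)^2.$$
For $v\in[t_*-\delta,t_*]$, the martingale variance identity, (6) and (7) give
$$\int_0^{t_*/2}\Gamma(t,v-t)\,dt\le\mathbb Eh_{I_{t_*/2}}(v-t_*/2)^2\le2L\varepsilon+2L^2\delta^2\lesssim\varepsilon.\tag{8}$$

(Each state serves one short window.) Call $j$ *sharp at* $u\in[t_*/2,t_*]$ if $D_j(u)\le\delta^2$ and $|h_j'(u)|\ge b$. If $j$ is sharp at both $u<u'$, then $\int_u^{u'}|h_j|\le\delta^2$. On the other hand, (6) gives $\int_u^{u+\ell}|h_j|\ge b\ell^2/8$ for $\ell\le b/(2L)$. For small $\varepsilon$, it follows that $u'-u\lesssim\delta$.

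For $u\in\mathcal U=[t_*/2,3t_*/4]$, let $S(u)$ be the set of states that are sharp somewhere in $[u,u+\delta]$. We have shown that
$$\int_{\mathcal U}|S(u)|\,du\lesssim m\delta.\tag{9}$$

(Lower bound on the variation.) Fix $u\in\mathcal U$ and $\eta>0$. Let $\phi$ be a primitive of
$$\phi'(y)=\big(1-\operatorname{dist}(y,\{h_j(u):j\in S(u)\})/\eta\big)_+.$$
The oscillation of $\phi$ is at most $\eta|S(u)|$, and $\phi'$ is $1/\eta$-Lipschitz.

Let $t\in J(u)=[t_*-u-\delta,\,t_*-u]$. Then $\mathbb Eh'_{I_t}(u)\ge7b/\gamma\ge4b$. A state $j\notin S(u)$ is not sharp at $t_*-t$, so either $|h_j'(u)|\le2b$ or $D_j(t_*-t)>\delta^2$. By (7), the second alternative has probability at most $\varepsilon/\delta^2=b/L$. Therefore
$$\mathbb E\big[\phi'(h_{I_t}(u))\,h'_{I_t}(u)\big]\ge4b-2b-b=b.$$
Dynkin's formula for $\phi(h_{I_t}(u))$ on $J(u)$ now gives
$$b\delta\le\eta|S(u)|+\frac1{2\eta}\int_{J(u)}\Gamma(t,u)\,dt.$$
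Integrate over $\mathcal U$, substitute $v=t+u$, and apply (8) and (9). The result is $t_*\lesssim\eta m+\varepsilon/\eta$. Taking $\eta=\sqrt{\varepsilon/m}$ gives $\varepsilon\gtrsim t_*^2/m$. Finally, let $\gamma\downarrow\gamma_m$ and use $\log\gamma\ge\varepsilon$. ∎

## V. Constructing Tight Invariant Polytopes

In this section $q$ is arbitrary, $\gamma_*=1$, and $A$ has real eigenvalues $-a_1,\dots,-a_n<0$. Put
$$\Theta(s)=\prod_j\frac{a_j-s}{a_j+s}.$$
The function $F/\Theta$ is analytic in the closed left half-plane and vanishes at infinity. Since $|\Theta|=1$ on the imaginary axis, the maximum principle gives
$$|F(s)|_1\le|\Theta(s)|\qquad(\operatorname{Re}s\le0).\tag{10}$$

### A. Euler Cascades

Our coordinates are Euler iterates of the output, as in [6], but with variable steps chosen so that the iteration terminates. The resulting system is a cascade, as in [9].

**Lemma 3** (Invariant cascades). *Let $\tau_1,\dots,\tau_N>0$ and $g_k(s)=\prod_{l\le k}(1+\tau_ls)$. If $cg_N(A)=0$, then*
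$$\gamma_{N+n}\le\sum_{k=1}^N\tau_k\,|cg_{k-1}(A)B|_1.\tag{11}$$
*If the rows $cg_{k-1}(A)$ are linearly independent, the same bound holds for $\gamma_n$.*

*Proof.* The coordinates $y_k=cg_{k-1}(A)x$ satisfy $y_1=cx$, $y_{N+1}=0$, and
$$\dot y_k=(y_{k+1}-y_k)/\tau_k+cg_{k-1}(A)Bw.$$
The box with radii $r_k=\sum_{l\ge k}\tau_l|cg_{l-1}(A)B|_1$ is an equilibrium of the embedding system of this cascade, so it is invariant. The right side of (11) is $r_1$.

It remains to obtain a bounded set. In coordinates that make $A$ triangular, choosing the radii successively gives an invariant box about the origin. Intersecting with it adds $n$ slabs. If the rows are independent, they span an $A$-invariant row space. In that case, extend them to a triangularizing basis and choose only the remaining radii. ∎

**Proposition 4** (Parallelotopes). *For every $n\ge1$, $\kappa(n,n)\le2n3^n$.*

*Proof.* Let $\prod_{j\le d}(s+a_j)$, with $a_1\ge\dots\ge a_d$, be the minimal polynomial of the row $c$ under $A$. Inequality (10) holds with only these factors in $\Theta$. Take $\tau_k=1/a_k$ for $k\le d$, which makes the rows in Lemma 3 independent.

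The function $g_{k-1}F$ has no poles outside $[-a_k,0)$, so
$$cg_{k-1}(A)B=\frac1{2\pi i}\oint_{|s|=2a_k}g_{k-1}(s)F(s)\,ds.$$
On the left semicircle,
$$|g_{k-1}F|_1\le\prod_{j<k}|1-s/a_j|\prod_{j\ge k}\frac{|a_j-s|}{|a_j+s|}\le3^d.$$
On the right semicircle, $|g_{k-1}F|_1\le3^{k-1}$. Each term of (11) is therefore at most $2\cdot3^d$. ∎

### B. A Multiscale Step Schedule

To approach the true peak, we insert further steps at each time scale, in proportion to a smoothed count of the eigenvalues at that scale.

**Proposition 5** (Schedule). *Let $\Lambda=2000$. For every $K\ge\Lambda$, there are at most $n+20\Lambda Kn$ steps such that $cg_N(A)=0$ and the sum in (11) is at most $e^{Cn/K}$.*

*Proof.* (The schedule.) For each *level* $l\in\mathbb Z$, put $\omega_l=2^{-l}$ and
$$\mu_l=\sum_j\min\Big(\frac{a_j}{\omega_l},\frac{\omega_l}{a_j}\Big)^{1/3},\qquad T_l=\frac{\Lambda(1+\mu_l)}{\omega_l},\qquad\sigma_l=\frac{1+1/\mu_l}{K\omega_l}.$$
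Consecutive $\mu_l$ differ by a factor of at most $2^{1/3}$. Hence $T_{l+1}/T_l$ and $\sigma_{l+1}/\sigma_l$ lie in $[3/2,3]$. Moreover,
$$\sum_l\mu_l\le10n,\qquad\sum_j\frac{a_j}{\max(a_j,\omega_l)^2}\le\frac{T_l}\Lambda.\tag{12}$$

Call $l$ *active* if $K\mu_l\ge100$. An active level has $\sigma_l\omega_l\le1/50$. Process the finitely many active levels in increasing order. At level $l$:

1. For each $j$ with $\sigma_{l-1}<1/a_j\le\sigma_l$, take a step of length $1/a_j$, in increasing order of length. We say that this step *removes* $a_j$.
2. Take $\lceil T_l/\sigma_l\rceil=\lceil\Lambda K\mu_l\rceil$ steps of length $\sigma_l$.

We check that every eigenvalue is removed. Suppose $\sigma_{l-1}<1/a_j\le\sigma_l$. If $\mu_l<1$, then $K\mu_l/2\le a_j/\omega_l\le3K\mu_l$, and so
$$\mu_l^3\ge\min\big(K\mu_l/2,\ 1/(3K\mu_l)\big).$$
The inequality $\mu_l^3\ge K\mu_l/2$ is impossible, so $(K\mu_l)^4\ge K^3/3$. Thus $K\mu_l\ge200$, which also holds when $\mu_l\ge1$. In particular, $l$ is active.

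The Cayley–Hamilton theorem now gives $cg_N(A)=0$, and (12) gives the step count. The step lengths are nondecreasing. The total length of all steps through an active level $l$ is at most $2\sum_{k\le l}T_k+T_l/\Lambda\le7T_l$.

(Estimates for one step.) Fix a step of length $\tau$ at level $l$, and drop the subscript $l$. Let $g$ be the product of the factors $1+\tau's$ over the earlier steps, and let $t_0$ be their total length. Eigenvalues already removed satisfy $a_j\ge1/\tau$, and the others satisfy $a_j\le1/\tau$. Put
$$\eta=\sigma T\omega^2=\frac{\Lambda(1+\mu)^2}{K\mu}.$$
If $\mu\ge1$, then $\eta\lesssim\mu/K$. If $\mu<1$, then $\eta\lesssim1$ and $\eta\mu^2\lesssim\mu/K$.

Write $s=-\xi+iy$. For $\Omega\in[\omega,2\omega]$, define
$$\Delta=\{\xi\ge0,\ |y|\le\Omega+\xi/4\},\qquad\Delta_\tau=\Delta\cap\{\xi\le3/(2\tau)\}.$$
On $\Delta_\tau$, every $\tau'\le\tau$ satisfies
$$|1+\tau's|^2\le1-2\tau'\xi+\tau'^2\big(\tfrac98\xi^2+2\Omega^2\big)\le\exp\big(\tau'(8\sigma\omega^2-\xi/4)\big).$$
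Multiply these bounds, and also telescope the product using $|1+z-e^z|\le|z|^2/2$ for $\operatorname{Re}z\le0$. For $t\in[t_0,t_0+\tau]$ and $s\in\Delta_\tau$, this gives
$$|g(s)|\le e^{28\eta-t_0\xi/8},\qquad|g(s)-e^{ts}|\lesssim\sigma|s|(1+T|s|)\,e^{28\eta-t_0\xi/8}.\tag{13}$$

On the two slanted rays of $\partial\Delta$, we have $|a_j+s|^2\ge\max(a_j,\omega)^2/17$. Since $|a-s|^2=|a+s|^2+4a\xi$, (12) gives
$$|\Theta(s)|\le e^{34T\xi/\Lambda}\le e^{T\xi/48}\quad\text{on the rays}.\tag{14}$$
The side $\xi=3/(2\tau)$ of $\Delta_\tau$ has length at most $\xi$, and $|s|\le2\xi$ on it. There the same lower bound on $|a_j+s|$ holds for eigenvalues not yet removed. For a removed eigenvalue, its factors in $g$ and $\Theta$ combine to give
$$|1-s/a_j|\le e^{2\xi/a_j}\le e^{-\xi/(8a_j)}e^{34\xi/a_j}.$$
Consequently,
$$|g(s)\Theta(s)|\le e^{28\eta-t_0\xi/8+T\xi/48}\quad\text{on this side}.\tag{15}$$

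If $\mu\ge1$, set $G=F$. If $\mu<1$, set $G=F\,(1-\chi/\Theta)$, where $\chi=(-1)^{\#\{j:\,a_j<\omega\}}$. In the left half-plane, each factor $(a_j+s)/(a_j-s)$ has modulus at most one. It lies within $2\min(1,|s|/a_j)$ of $1$ and within $2\min(1,a_j/|s|)$ of $-1$. Telescoping and (10) therefore give
$$|G(s)|_1\le2\mu^2\max(|s|/\omega,\ \omega/|s|)^{2/3}\,|\Theta(s)|\qquad(\mu<1).\tag{16}$$
In both cases $G-F$ is analytic in the closed left half-plane. The poles of $gF$ lie in $[-1/\tau,0)$. Hence, for $t>0$,
$$cg(A)B=\frac1{2\pi i}\oint_{\partial\Delta_\tau}gG\,ds,\qquad h(t)=\frac1{2\pi i}\int_{\partial\Delta}e^{ts}G\,ds.\tag{17}$$

(Levels with an inactive predecessor.) Here $100\le K\mu<127$. Thus $\mu<1$, the level removes no eigenvalue, and $\tau=\sigma\ge1/(127\omega)$. On $\partial\Delta_\tau$ we have $|s|\lesssim\omega$ and $T\xi\lesssim1$, so $|g\Theta|\lesssim1$ by (13)–(15). Equations (16) and (17) give $|cg(A)B|_1\lesssim\mu^2\omega$. The whole level therefore contributes $O(\mu^2\omega T)=O(\mu/K)$ to (11).

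(Levels with an active predecessor.) Here $t_0\ge T/3$. We bound the integral of $|cg(A)B-h(t)|_1$ over the time occupied by the level, by subtracting the two formulas in (17).

Off the imaginary axis, the contours satisfy $1\le|s|/\omega\lesssim1+T\xi$ and $\sigma|s|(1+T|s|)\le2\eta|s/\omega|^2$. Where $\xi\ge3/(2\tau)$, we also have $1\le\eta|s/\omega|^2$. By (10) and (13)–(16), the integrand on the shared rays, on the truncating side, and on the remaining rays is at most
$$C\eta e^{28\eta}\min(1,\mu^2)\,(1+T\xi)^3e^{-T\xi/48}.$$
These pieces contribute $O(\eta e^{28\eta}\min(1,\mu^2)/T)$ at each time, and the level lasts at most $7T$.

The remaining piece is
$$E(t)=\frac1{2\pi}\int_{-\Omega}^\Omega\big(g(iy)-e^{iyt}\big)G(iy)\,dy.$$
If $\mu<1$, then $|g(iy)-e^{iyt}|\lesssim\eta|y|/\omega$ by (13). Thus (16) gives $|E(t)|_1\lesssim\eta\mu^2\omega\lesssim\eta\mu^2/T$, and the total error of the level is $O(\mu/K)$.

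If $\mu\ge1$, average over $\Omega\in[\omega,2\omega]$. The averaged cutoff is the Fourier transform of a de la Vallée Poussin kernel, whose $L_1$ norm is at most $3$. Let $h_\omega$ be the convolution of this kernel with $h$, extended by zero to $t<0$. Bernstein's inequality gives $\int_{\mathbb R}|h_\omega^{(k)}|_1\le3(2\omega)^k$. Write $g(s)e^{-ts}=1+\sum_{k\ge1}R_ks^k$, so that
$$\operatorname*{avg}_\Omega E(t)=\sum_{k\ge1}R_k\,h_\omega^{(k)}(t).$$
Since $|(1+z)e^{-z}|\le e^{|z|^2/2}$ for all complex $z$, we have $|g(s)e^{-ts}|\le e^{60\eta}$ for $|s|\le4\omega$. Carathéodory's coefficient inequality gives $|R_k|\le2(e^{60\eta}-1)(4\omega)^{-k}$, uniformly over the level. The averaged piece therefore has time integral at most $6(e^{60\eta}-1)$.

(Summation.) In every case, level $l$ contributes to (11) at most the integral of $|h|_1$ over its time interval, plus $e^{C\mu_l/K}-1$ for a sufficiently large absolute $C$. These time intervals are disjoint. By (12), the sum in (11) is at most
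$$1+\sum_l\big(e^{C\mu_l/K}-1\big)\le e^{10Cn/K}.\qquad∎$$

**Theorem 2** (The price of $m$ slabs). *For linear systems (1) with real negative eigenvalues and one scalar output, there is an absolute constant $C$ such that, for all $m\ge n\ge2$,*
$$\exp\Big(\frac{n^2}{Cm}\Big)\le\kappa(n,m)\le\exp\Big(\frac{Cn^2}m\Big).$$
*For parallelotopes,*
$$\frac{(5/3)^n}{9\sqrt n}\le\kappa(n,n)\le2n3^n.$$

*Proof.* The second display is Propositions 1 and 4. The lower bound in the first display follows from Proposition 2 for $m\le\varepsilon_1n^2$, and from Proposition 3 otherwise.

For the upper bound, put $K=m/(21\Lambda n)$. If $K\ge\Lambda$, apply Proposition 5 and Lemma 3. Otherwise $m\lesssim n$, and Proposition 4 suffices. ∎

**Remark 2** (Several transformations). An intersection of $k$ invariant parallelotopes is an invariant $kn$-slab polytope. Running the method of [1] with $k$ different transformations and intersecting the results therefore still loses $e^{n/(Ck)}$ in the worst case.

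## VI. A Leader-Follower Platoon

The exponential loss also occurs for an ordinary control law. Consider one axis of the vehicle model in [1], linearized at equilibrium, with the follower gains used there. Give the leader a linear policy and a disturbance, and attach $N$ followers:
$$\ddot p_0=-6p_0-7\dot p_0+w,\qquad\ddot p_j=6(p_{j-1}-p_j)+7(\dot p_{j-1}-\dot p_j).$$
The output is $p_N$. There are $n=2N+2$ states, and every eigenvalue is $-1$ or $-6$.

**Proposition 6** (Platoon). *For this system, all $N\ge1$ and all $m\ge n$,*
$$\frac{\gamma_m}{\gamma_*}\gtrsim\frac1{\sqrt N}\exp\Big(\frac{N^3}{Cm^2}\Big).$$
*In particular, the loss is exponential in $N$ for parallelotopes, and for any fixed number of slabs per vehicle.*

*Proof.* We have $F=G_0G^N$, where $G_0(s)=1/((s+1)(s+6))$ and $G(s)=(7s+6)G_0(s)$. Since $|G(i)|^2=85/74>G(0)^2$, the maximum $\bar g$ of $|G|$ on the closed right half-plane is attained at some $i\omega_0$ with $\omega_0>0$. Inequality (4) gives $\gamma_*\lesssim\sqrt N\,\bar g^N$.

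At $(r,\theta)=(\omega_0,0)$, the function $\log|G(ire^{i\theta})|$ has zero $r$ derivative. Its $\theta$ derivative is positive by Hopf's lemma. Hence there is $d>0$ such that, for all small $\theta$,
$$\log|G(ire^{i\theta})|\ge\log\bar g+d\theta\qquad\text{whenever }|r-\omega_0|\le d\sqrt\theta.$$
On this interval $|G_0|$ is bounded below. Restricting the integral in (3) to it gives
$$\log(\gamma_m/\bar g^N)\ge dN\theta-Cm\theta^{3/2}-C.$$
Choose $\theta=\theta_1(N/m)^2$, with $\theta_1$ a sufficiently small absolute constant. ∎

## VII. Conclusions

For linear closed loops with real eigenvalues, the conservatism of invariant parallelotopes can be exponential in the dimension under every choice of coordinates. For one output, redundant coordinates reduce the worst-case loss at the rate $\exp(\Theta(n^2/m))$. Theorem 1 gives a lower bound for an individual single-input system directly from its transfer function.

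The constants in the construction are large and have not been optimized. We have not determined the exponential base for parallelotopes beyond the range $[5/3,3]$, and the upper bounds do not cover complex eigenvalues or nonlinear loops.

## References

[1] A. Harapanahalli, S. Jafarpour, and S. Coogan, "Forward invariance in neural network controlled systems," arXiv:2309.09043, 2023.

[2] A. Harapanahalli and S. Coogan, "Certified robust invariant polytope training in neural controlled ODEs," arXiv:2408.01273, 2024.

[3] M. Abate and S. Coogan, "Improving the fidelity of mixed-monotone reachable set approximations via state transformations," arXiv:2010.01065, 2020.

[4] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, 1999.

[5] D. Kousoulidis and F. Forni, "Polyhedral estimation of $\mathcal L_1$ and $\mathcal L_\infty$ incremental gains of nonlinear systems," arXiv:2207.04334, 2022.

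[6] F. Blanchini and M. Sznaier, "Rational $\mathcal L^1$ suboptimal compensators for continuous-time systems," *IEEE Trans. Automat. Control*, vol. 39, 1994.

[7] N. Dmitriev and E. Dynkin, "On the characteristic roots of stochastic matrices," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 10, 1946.

[8] M. Baumann and C. Linnhoff-Popien, "Can one hear the size of a clock?" arXiv:2611.10252, 2026.

[9] C. A. O'Cinneide, "Phase-type distributions and invariant polytopes," *Adv. Appl. Probab.*, vol. 23, 1991.

[10] R. Ait-Haddou, "Dimension elevation in Müntz spaces: A new emergence of the Müntz condition," arXiv:1309.0938, 2013.

[11] D. Coppersmith and T. J. Rivlin, "The growth of polynomials bounded at equally spaced points," *SIAM J. Math. Anal.*, vol. 23, 1992.

[12] A. Horn and R. Steinberg, "Eigenvalues of the unitary part of a matrix," *Pacific J. Math.*, vol. 9, 1959.

[13] A. Eremenko and A. Fryntov, "Remarks on the Obrechkoff inequality," *Proc. Amer. Math. Soc.*, vol. 144, 2016.

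[14] D. Aldous and L. Shepp, "The least variable phase type distribution is Erlang," *Stochastic Models*, vol. 3, 1987.
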